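# Nested Variance Reduction in Every Norm: Rademacher Type and the Complexity of Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding an $\epsilon$-stationary point of an average of $n$ nonconvex functions, with smoothness, variance and stationarity measured in an arbitrary norm and its dual. In the Euclidean norm, the nested variance reduction method of Zhou, Xu and Gu uses $\tilde O(B+\sqrt B\,L\Delta/\epsilon^2)$ gradients, where $B=n\wedge\sigma^2/\epsilon^2$. We prove the bound $O(B+\kappa\sqrt B\,L\Delta/\epsilon^2)$ in every norm, where $\kappa$ is the Rademacher type 2 constant of the dual norm and $B=n\wedge\lceil\kappa^2\sigma^2/\epsilon^2\rceil$. We also prove lower bounds for all randomized algorithms. For every norm on $\mathbb R^d$, in an explicit range of parameters, they match the upper bound within logarithmic factors, and within absolute constants once $\kappa$ is at least logarithmic. For $\ell_q$ and Schatten norms with $2\le q\le\infty$, we determine the complexity up to constants. In every infinite-dimensional Banach space, the optimal exponent of $n$ is $1/p_*$, where $p_*$ is the supremum of the types of the dual.

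## 1 Introduction

Let $X$ be a real Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The main example is $\mathbb R^d$ with an arbitrary norm. We consider

$$\min_{x\in X}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the $f_i$ are smooth and possibly nonconvex. The goal is a point with $\|\nabla F(x)\|_*\le\epsilon$, and the cost is the number of component gradients evaluated. We write $L$ for the averaged smoothness constant, $\sigma^2$ for the gradient variance, $\Delta$ for the initial gap, and $R=L\Delta/\epsilon^2$.

In the Euclidean norm, gradient descent costs $O(nR)$. SVRG and SCSG reduce the factor $n$ to at most $n^{2/3}$ [2, 3]. The main theorem of Zhou, Xu and Gu [1] shows that their algorithm SNVRG costs

$$O\big((B+\sqrt B\,R)\log^3B\big),\qquad B=n\wedge\sigma^2/\epsilon^2.\tag{2}$$

SPIDER [5] and PAGE [6], which use the recursive estimator of SARAH [4], attain (2) without the logarithm. That rate is optimal [5–8], even for individually smooth components [9].

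Other geometries arise naturally. Sign descent is steepest descent in $\ell_\infty$, and orthogonalized matrix updates are steepest descent in the spectral norm [11]. Passing through an equivalent Euclidean norm can multiply the cost by $d$. A direct analysis of a recursive estimator needs a martingale inequality in the dual norm, and some norms have no useful one. This leads to the following question.

*Which property of a norm determines how much variance reduction can gain?*

We show that it is the Rademacher type of the dual norm, which concerns only sums of *independent* vectors. The nested estimator of [1] is what makes this bound attainable. Its error is a short sum of minibatch errors, and these can be made to decay geometrically, so the triangle inequality replaces the martingale inequality.

### 1.1 Our Contributions

- We extend (2) to every Banach space, without logarithms and without any regularity assumption on the norm (Theorem 4.2).
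- We prove a lower bound for every norm on $\mathbb R^d$, showing that the dependence on type is necessary (Theorem 4.4).
- We determine the complexity in $\ell_q$ and Schatten norms, including $\ell_\infty$ and the spectral norm (Theorem 4.5).
- We find the optimal exponent of $n$ in every infinite-dimensional Banach space, and characterize the spaces in which the finite-sum rate of [1] survives (Corollary 4.6).

### 1.2 Additional Related Work

**Stochastic optimization in normed spaces.** Existing analyses commonly assume a smooth dual norm and apply martingale inequalities [12, 13]. See [14] for an analysis of SPIDER of this kind. Asi et al. [15] use a binary-tree estimator for private convex optimization in $\ell_1$. Rademacher type is known to govern Banach-valued and multilevel Monte Carlo [16, 17], and our error estimate is an argument of that kind. For online convex optimization, the governing quantity is martingale type [18].

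**Lower bounds.** We use the chain principle and flat gates of [8, 10]. The closest construction is that of Peng, Tang and Jia [9], who spread a weak signal over all components in the Euclidean setting. Lemma A.3 adapts this idea. Hidden-path lower bounds in low dimension go back to Vavasis [19]; see [20] for recent work with exact gradients. The new difficulty here is that the type constant may be witnessed by just one family of vectors. Every stage of the chain must reuse that family, within the given space.

**Table 1.** Gradient complexities. The lower bounds hold under the conditions of Section 4.2.

| Norm | $B$ | Complexity | Source |
|---|---|---|---|
| Euclidean | $n\wedge\sigma^2/\epsilon^2$ | $O((B+\sqrt BR)\log^3B)$ | [1] |
| Euclidean | $n\wedge\sigma^2/\epsilon^2$ | $\Theta(B+\sqrt BR)$ | [5–9] |
| Any norm on $\mathbb R^d$ | $n\wedge\kappa^2\sigma^2/\epsilon^2$ | $\tilde\Theta(B+\kappa\sqrt BR)$ | this paper |
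| $\ell_q$, Schatten-$q$; $2\le q<\infty$, large $d$ | $n\wedge(\sigma/\epsilon)^q$ | $\Theta(B+B^{1-1/q}R)$ | this paper |
| $\ell_\infty^d$, spectral norm on $\mathbb R^{d\times d}$ | $n\wedge d\sigma^2/\epsilon^2$ | $\Theta(B+\sqrt{B(B\wedge d)}\,R)$ | this paper |

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. The $\xi_i$ are independent uniform signs.

## 2 Preliminaries

**Definition 2.1.** An *instance* consists of continuously differentiable $f_1,\dots,f_n$ such that $F(0)-\inf F\le\Delta$ and, for all $x,x'$,

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x')\|_*^2\le L^2\|x-x'\|^2,\qquad \mathbb E_i\|\nabla f_i(x)-\nabla F(x)\|_*^2\le\sigma^2.$$

Here $i$ is uniform on $[n]$ and $\sigma\in(0,\infty]$.

In the Euclidean norm these are the assumptions of [1]. By Jensen's inequality, $\nabla F$ is $L$-Lipschitz.

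**Definition 2.2.** A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. The *complexity* $\mathcal C(X)$ is the least $Q$ such that some randomized algorithm with at most $Q$ adaptive queries returns $\hat x$ satisfying $\mathbb E\|\nabla F(\hat x)\|_*^2\le\epsilon^2$ on every instance.

**Definition 2.3.** Let $\kappa_b$ be the least constant such that

$$\mathbb E\Big\|\sum_{i=1}^b\xi_iv_i\Big\|_*^2\le\kappa_b^2\sum_{i=1}^b\|v_i\|_*^2\qquad\text{for all }v_1,\dots,v_b\in X^*.$$

The *type 2 constant* of $X^*$ is $\kappa=\sup_b\kappa_b$. For $p\in[1,2]$, the space $X^*$ has *type $p$* if the left side is at most a fixed multiple of $(\sum_i\|v_i\|_*^p)^{2/p}$ for all $b$. The supremum of such $p$ is denoted by $p_*$.

The sequence $\kappa_b$ is nondecreasing, and $1\le\kappa_b\le\sqrt{b\wedge\dim X}$. We use five classical facts.

- **(F1)** [23] In any normed space, $\mathbb E\|\sum\xi_iv_i\|^2\le2(\mathbb E\|\sum\xi_iv_i\|)^2$.
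- **(F2)** [24] If $\dim X=d$, then $\kappa\le C\kappa_d$.
- **(F3)** [25] For $1\le p\le2$, the space $\ell_p^d$ has a subspace of dimension at least $cd$ that is 2-isomorphic to a Euclidean space.
- **(F4)** [26] Every $d$-dimensional normed space contains at least $d/2$ vectors $v_l$ with $\|v_l\|\le C$ and $\|\sum a_lv_l\|\ge|a|$ for all $a$.
- **(F5)** [27] If $\dim X=\infty$, then $X^*$ contains a 2-isomorphic copy of $\ell_{p_*}^d$ for every $d$.

## 3 The Proposed Algorithm

We use the nested estimator of [1] with all loop lengths equal to two and with geometric batch sizes. Steps are normalized, as in [5]. Given a base batch size $B\in[n]$, set

$$K=\lfloor\log(\sqrt B/\kappa_B)\rfloor,\qquad B_k=\lceil3^{k-K}B\rceil\quad(0\le k<K).$$

**One epoch**, from $x_0$ with step size $\eta$. For $t=0,\dots,2^K-1$:

1. If $t=0$, let $v_0$ be the average of $B$ independently sampled gradients at $x_0$. When $B=n$, use $\nabla F(x_0)$ instead.
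2. If $t>0$, let $2^k$ be the largest power of two dividing $t$. Draw a multiset $I$ of $B_k$ independent uniform indices, and set
$$v_t=v_{t-2^k}+\frac1{B_k}\sum_{i\in I}\big[\nabla f_i(x_t)-\nabla f_i(x_{t-2^k})\big].$$
3. Choose $p_t$ with $\|p_t\|\le1$ and $\langle v_t,p_t\rangle\ge\frac12\|v_t\|_*$. Set $x_{t+1}=x_t-\eta p_t$.

**Full algorithm.** Run $S$ consecutive epochs starting from $0$. Let $\bar v$ be the average of $\|v_t\|_*$ over all $S2^K$ iterations. Return a uniformly random iterate among those with $\|v_t\|_*\le2\bar v$.

At any time, the estimator needs at most $K+1$ reference points and reference gradients.

## 4 Main Theory

### 4.1 Convergence in an Arbitrary Norm

**Lemma 4.1.** One epoch uses at most $5B$ gradients. Each of its iterates satisfies

$$\big(\mathbb E\|v_t-\nabla F(x_t)\|_*^2\big)^{1/2}\le13L\eta+\frac{2\kappa_B\sigma}{\sqrt B}\,\mathbf 1(B<n).$$

**Theorem 4.2.** Let $X$ be any Banach space. Let $B\in[n]$ satisfy either $B=n$ or $\kappa_B\sigma/\sqrt B\le\epsilon/48$. Set $\eta=\epsilon/(312L)$ and $S=\lceil16\Delta/(\eta\epsilon2^K)\rceil$. Then $\mathbb E\|\nabla F(\hat x)\|_*^2\le\epsilon^2$, and the number of gradients is at most

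$$C\Big(B+\kappa_B\sqrt B\,\frac{L\Delta}{\epsilon^2}\Big).$$

In particular, if $\kappa<\infty$, one may take $B=n\wedge\lceil(48\kappa\sigma/\epsilon)^2\rceil$.

**Remark 4.3.** In Hilbert space $\kappa=1$, and we recover the rate of SPIDER and PAGE. The same rate holds whenever $X^*$ has type 2. This includes nonreflexive spaces [21], which have no nontrivial martingale type [22], so the martingale analysis of recursive estimators is unavailable in them. For $\ell_q$ and Schatten norms, martingale inequalities offer another route to upper bounds, and our main contribution there is the matching lower bound.

### 4.2 Optimality

Our lower bounds hold even if every $\nabla f_i$ is $L$-Lipschitz, the bound $\|\nabla f_i-\nabla F\|_*\le\sigma$ holds everywhere, and the algorithm only has to achieve $\mathbb E\|\nabla F(\hat x)\|_*\le\epsilon$. In both theorems, $\mathcal L=\log(2BR)$.

**Theorem 4.4.** Let $X$ be $\mathbb R^d$ with any norm, and let $B=n\wedge\kappa^2\sigma^2/\epsilon^2$. Suppose $B,R\ge d^7$ and $d\ge C\mathcal L^2$.

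(a) If $\kappa\ge C\mathcal L$, then $\mathcal C(X)=\Theta(B+\kappa\sqrt B\,R)$, with absolute constants.

(b) For every value of $\kappa$,
$$c\,\mathcal L^{-2}(B+\kappa\sqrt B\,R)\le\mathcal C(X)\le C(B+\kappa\sqrt B\,R).$$

For the classical norms, $B$ and $R$ need not be large compared with $d$.

**Theorem 4.5.** Let $2\le q\le\infty$ and $1/p+1/q=1$. Let $X$ be $\ell_q^d$, or $\mathbb R^{d\times d}$ with the Schatten-$q$ norm. Put

$$B=n\wedge(\sigma/\epsilon)^q\wedge d^{1-2/q}\sigma^2/\epsilon^2.$$

If $\sigma\ge C\epsilon$, $R\ge C$ and $d\ge C\mathcal L^2$, then

$$\mathcal C(X)=\Theta\big(B+(B\wedge d)^{1/2-1/q}\sqrt B\,R\big),$$

with constants depending only on $q$. The lower bound holds for every $X$ whose dual contains a 2-isomorphic copy of $\ell_p^d$.

**Corollary 4.6.** Let $X$ be an infinite-dimensional Banach space, and let $\sigma=\infty$ and $R\ge C$.

(a) The complexity is at least $\Omega(n+n^{1/p_*}R)$ and at most $O(n+n^{1/p_*+o(1)}R)$.

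(b) If $p_*=1$, the complexity is $\Theta(nR)$, so gradient descent is optimal.

(c) The rate $\tilde O(n+\sqrt n\,R)$ of [1] is attainable in $X$ if and only if $\kappa_b$ grows at most polylogarithmically in $b$.

## 5 Conclusions and Future Work

Nested variance reduction works in every norm, and the Rademacher type of the dual determines its gain. The Euclidean rate was already optimal and is recovered as a special case. Two questions remain open for general norms. The first is whether the factor $\mathcal L^2$ in Theorem 4.4(b) can be removed. The second is the exact complexity when $B$ is small compared with the dimension. In that regime we have sharp results for the classical norms and for the exponent of $n$, but not for each individual norm.

## A Proof of the Main Theoretical Results

### A.1 Proof of Lemma 4.1

Let $Z_1,\dots,Z_b$ be independent copies of a random $Z\in X^*$, with $b\le B$. Symmetrization and Definition 2.3 give

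$$\Big(\mathbb E\Big\|\frac1b\sum_i(Z_i-\mathbb EZ)\Big\|_*^2\Big)^{1/2}\le\frac{2\kappa_B}{\sqrt b}\big(\mathbb E\|Z\|_*^2\big)^{1/2}.\tag{3}$$

Unroll the recursion along the binary expansion of $t$. The error $v_t-\nabla F(x_t)$ is the error of $v_0$ plus at most one minibatch error for each $k<K$. By (3), the error of $v_0$ contributes the second term in the lemma.

A level-$k$ batch is drawn after its two evaluation points are fixed, and those points are within distance $2^k\eta$. By (3) and $2^K\le\sqrt B/\kappa_B$, its root mean square error is at most

$$2\kappa_BL2^k\eta/\sqrt{B_k}\le2L\eta(\sqrt3/2)^{K-k}.$$

These bounds sum to less than $13L\eta$, and Minkowski's inequality gives the claim.

Level $k$ is used $2^{K-k-1}$ times. The cost is therefore $B+\sum_k2^{K-k}B_k\le3B+2^{K+1}\le5B$. ∎

### A.2 Proof of Theorem 4.2

Put $e_t=\|v_t-\nabla F(x_t)\|_*$, and let $\bar e$ be its average over all iterations. Lemma 4.1 gives $\mathbb Ee_t^2\le(\epsilon/12)^2$. By smoothness,

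$$F(x_{t+1})\le F(x_t)-\tfrac\eta2\|v_t\|_*+\eta e_t+\tfrac12L\eta^2.$$

Summing over all iterations gives, on every sample path,

$$\bar v\le\frac{2\Delta}{\eta S2^K}+L\eta+2\bar e\le\frac\epsilon4+2\bar e.$$

At least half of the iterates are eligible for output. Hence the error $\hat e$ at the output satisfies $\mathbb E\hat e^2\le2(\epsilon/12)^2$. Since $\|\nabla F(\hat x)\|_*\le2\bar v+\hat e$,

$$\big(\mathbb E\|\nabla F(\hat x)\|_*^2\big)^{1/2}\le\frac\epsilon2+\frac{4+\sqrt2}{12}\epsilon<\epsilon.$$

The cost is at most $5BS$, and $2^K\ge\sqrt B/(2\kappa_B)$ gives the stated bound. ∎

### A.3 Lemmas for the Lower Bounds

Each stage of a hard instance is a mean estimation problem, which we call a key. Fix a smooth, odd, bounded function $\psi_0$ with $0\le\psi_0'\le1$, bounded $\psi_0''$, and $\psi_0(u)=u$ for $|u|\le9$. Let $C_0$ be a sufficiently large absolute constant.

**Definition A.1.** Let $Y$ be a finite-dimensional normed space and $\beta\ge1$. An *$(N,M,\beta)$-key* on $Y$ consists of:

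- a fixed smooth function $W$ with $W(0)=0$;
- a random tuple $Z_1,\dots,Z_N\in Y^*$ with finitely many possible values;
- a smooth gate $\Gamma:Y\to[0,1]$ determined by the tuple.

Put $\Phi(y)=\frac MN\sum_i\psi(\langle Z_i,y\rangle)$. We require the following, where (K1) and (K2) must hold for every realization, both for $\psi=\psi_0$ and for $\psi=\mathrm{id}$.

- **(K1)** The norms of $\nabla\Gamma$, $\nabla^2\Gamma$ and $\nabla^2W$ are at most $\beta$. Also, $W-\tau\Phi\ge-C_0$ for $\tau\in[0,1]$.
- **(K2)** Suppose $\tau\in[0,1]$, $\lambda\in[0,40]$ and $\|\nabla(W-\tau\Phi-\lambda\Gamma)(y)\|_*<1$. Then $|\Phi(y)|\le C_0$. If moreover $\tau=1$, then $\Gamma(y)=1$.
- **(K3)** Consider an adaptive procedure that, in each of at most $N/C_0$ rounds, names a point $y$ and then reads one $Z_i$. The probability that it names a point with $\Gamma(y)>0$ is at most $1/8$.

The key lemma joins independent keys into a long chain. Give $Y\oplus\mathbb R\oplus\mathbb R^D$ the norm $\|y\|+|t|+|z|$.

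**Lemma A.2.** Suppose $Y$ has an $(N,M,\beta)$-key with $N\le n$. Let $P:x\mapsto(y,t,z)$ be a linear map from $X$ to $Y\oplus\mathbb R\oplus\mathbb R^D$ such that:

1. $\|g\|_*\le\|P^*g\|_*\le\Lambda\|g\|_*$ for all $g$;
2. the functionals $x\mapsto t$ and $x\mapsto\langle Z_i,y\rangle$ have norm at most $C_0$.

If $\sigma\ge CM\epsilon$, $R\ge C\beta\Lambda^2$ and $D\ge C\log^2(2NR)$, then

$$\mathcal C(X)\ge cN\Big(1+\frac R{M+\beta\Lambda^2}\Big).$$

**Lemma A.3.** Let $2\le q\le\infty$, and let $N\le100e^{m/100}$ be a positive multiple of $m$. Then $\ell_q^m$ has an $(N,M,C)$-key with $M=\Theta(\sqrt N/m^{1/2-1/q})$. Its $Z_i$ are signed coordinate functionals.

**Lemma A.4.** Let $m\le d$, $\dim Y\le d$ and $\bar\kappa\ge1$. Let $v_1,\dots,v_m$ lie in the unit ball of $Y^*$. Suppose that, for some nonnegative $a$ with $|a|=1$ and for all $\gamma\in\mathbb R^m$,

$$\mathbb E\Big\|\sum_l\xi_la_lv_l\Big\|_*\ge\frac{\bar\kappa}{12},\qquad\mathbb E\Big\|\sum_l\xi_l\gamma_lv_l\Big\|_*^2\le\bar\kappa^2|\gamma|^2.\tag{4}$$

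If $N\ge m$ and $\bar\kappa^2\ge C\log N$, then $Y$ has an $(N,\ 880\sqrt N/\bar\kappa,\ Cd^{3/2}/\bar\kappa)$-key with $Z_i\in\{\pm v_l\}$.

### A.4 Proof of Theorem 4.4

The upper bounds follow from Theorem 4.2. Choose $D=\Theta(\mathcal L^2)$ large enough for Lemma A.2. By the assumption on $d$, we may suppose that $d$ is large and $D+1\le d/4$.

**(a)** Let $m=\lfloor d/2\rfloor$. Splitting $d$ vectors into three groups gives $\kappa_d\le\sqrt3\kappa_m$, so $\kappa_m\ge c\kappa$ by (F2). Choose unit vectors $v_l\in X^*$ and weights $a_l\ge0$ with $|a|=1$ such that $U=\sum_{l\le m}\xi_la_lv_l$ attains $\kappa_m$. By (F1), $\varsigma:=\mathbb E\|U\|_*\ge\kappa_m/\sqrt2$.

Take a $(D+1)$-dimensional subspace of $\bigcap_l\ker v_l$ with an Auerbach basis $e_0,\dots,e_D$. Thus the $e_j$ and their coordinate functionals have norm one. Extend these functionals to norm-one functionals $e_j^*$ on $X$, and let $Y=\bigcap_j\ker e_j^*$. Define $P$ by the decomposition

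$$x=y+te_0+D^{-1/2}\sum_{j=1}^Dz_je_j,\qquad y\in Y.$$

Then $\|P^{-1}\|\le1$, $\|P\|\le Cd$, $t=\langle e_0^*,x\rangle$ and $\langle v_l,y\rangle=\langle v_l,x\rangle$. So $P$ meets both conditions of Lemma A.2, with $\Lambda=Cd$.

We next verify (4) for the restrictions of the $v_l$ to $Y$, with $\bar\kappa=\kappa_m$. The second inequality is immediate. For the first, the norm of $U|_Y$ equals $\operatorname{dist}(U,E)$, where $E=\operatorname{span}\{e_j^*\}$.

For fixed $h\in E$, symmetry gives $\mathbb E\|U-h\|_*\ge\varsigma$. The bounded differences inequality then gives

$$\Pr(\|U-h\|_*\le\varsigma/2)\le e^{-\varsigma^2/8}.$$

The ball of radius $5\varsigma$ in $E$ has a $\varsigma/4$-net of size at most $41^{D+1}$. Also, $\Pr(\|U\|_*>4\varsigma)\le1/4$. Therefore

$$\Pr\big(\operatorname{dist}(U,E)<\varsigma/4\big)\le\tfrac14+41^{D+1}e^{-\varsigma^2/8}\le\tfrac12,$$

where the last step uses $\kappa\ge C\mathcal L$. Hence $\mathbb E\operatorname{dist}(U,E)\ge\varsigma/8\ge\kappa_m/12$.

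Apply Lemma A.4 with $N=\lfloor cB\rfloor$, where $c$ is small enough that $\sigma\ge CM\epsilon$. We have $\beta\Lambda^2=O(d^{7/2}/\kappa)$. Since $B,R\ge d^7$, this quantity is $O(M)$ and is at most $R/C$. Lemma A.2 gives $\mathcal C(X)\ge c(B+\kappa\sqrt BR)$.

**(b)** By (a), we may assume $\kappa<C\mathcal L$. Apply (F4) to $X^*$. Use $m=\lfloor d/4\rfloor$ of the resulting functionals as the coordinates of $y\in\ell_2^m$, and $D+1$ others as $t$ and $z$. This defines $P$ with $\Lambda=O(\sqrt d)$.

Apply Lemma A.3 with $q=2$, taking for $N$ the largest multiple of $m$ below $cB/\kappa^2$. Then $N=\Omega(d^6)$, $M=\Theta(\sqrt N)$ and $\beta\Lambda^2=O(d)$. The condition $N\le100e^{m/100}$ follows from $d\ge C\mathcal L^2$. Lemma A.2 gives

$$\mathcal C(X)\ge c(N+\sqrt NR)\ge c\kappa^{-2}(B+\kappa\sqrt BR).\qquad∎$$

### A.5 Proof of Theorem 4.5

We have $\kappa_b\le\sqrt b$ for $p=1$ and $\kappa_b=1$ for $p=2$. Interpolation gives $\kappa_b\le b^{1/2-1/q}$, for both vectors and matrices. Comparison with the Euclidean or Frobenius norm gives $\kappa_b\le d^{1/2-1/q}$. Note also that

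$$\frac{\sqrt b}{(b\wedge d)^{1/2-1/q}}=\max\{b^{1/q},\ \sqrt b\,d^{1/q-1/2}\}.\tag{5}$$

Write $B(\sigma)$ for the quantity $B$ in the theorem. By (5), the batch size $\lceil B(48\sigma)\rceil$ is allowed in Theorem 4.2. This proves the upper bound.

For the lower bound, put

$$\bar N=B(c\sigma),\qquad m=\lfloor\bar N\wedge(d/2)\rfloor,\qquad N=m\lfloor\bar N/m\rfloor.$$

Then $N=\Theta(B)$ and $m=\Theta(B\wedge d)$, with constants depending on $q$. Either $N=m$ or $m=\lfloor d/2\rfloor$, and in both cases Lemma A.3 applies. By (5), $\sigma\ge CM\epsilon$ when $c$ is small.

Embed $\ell_p^m$ in the first $m$ coordinates of the copy of $\ell_p^d$ in $X^*$. Using (F3), embed $\ell_2^{D+1}$ in the remaining coordinates, where $D=\Theta(\mathcal L^2)$. After rescaling by a constant, this embedding is the adjoint of a map $P$ as in Lemma A.2, with $\Lambda=O(1)$. Since $M\ge c$, we obtain $\mathcal C(X)\ge c(N+m^{1/2-1/q}\sqrt NR)$. ∎

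### A.6 Proof of Corollary 4.6

The lower bounds in (a) and (b) follow from (F5) and Theorem 4.5 with $d$ large. If $X^*$ has type $p$, Hölder's inequality gives $\kappa_n=O(n^{1/p-1/2})$. Theorem 4.2 with $B=n$ then gives the upper bounds. It also gives sufficiency in (c).

For necessity, choose a $d$-dimensional subspace $E\subset X^*$ with type 2 constant at least $\kappa_d/2$. The adjoint of the natural map $X\to E^*$ is an isometric embedding. Composing instances with this map therefore shows that $\mathcal C(X)\ge\mathcal C(E^*)$.

Take $n=R=d^7$, with $d$ large. By Theorem 4.4(a), either $\kappa_d=O(\log d)$ or $\mathcal C(X)\ge c\kappa_d\sqrt nR$. Thus the rate $\tilde O(n+\sqrt nR)$ forces $\kappa_d$ to be polylogarithmic in $d$. ∎

## B Proof of Key Lemma A.2

The coordinate $t$ passes through stations $1,\dots,T$, each of which places an independent key on the same space $Y$. The coordinate $z$ stores random codes certifying that the earlier stations have been opened. Old certificates are merged in pairs, so only $O(\log T)$ are stored at once.

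### B.1 Construction

Fix the following smooth functions of one variable.

- $\mu$ is nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put $w(u)=\int_{-\infty}^u\mu$.
- $\chi$ and $\omega$ take values in $[0,1]$. They equal $1$ on $[-\frac14,\frac14]$ and $[-1,7]$, and vanish outside $(-\frac12,\frac12)$ and $(-2,8)$, respectively.
- $a$ is convex, with $a(t)=|t|$ for $|t|\ge\frac14$. Put $b(t)=a(t-1)-a(t)-1$. Then $b$ decreases from $0$ to $-2$ over $[-\frac14,\frac54]$.
- $\pi$ and $\Pi$ are nondecreasing, constant near $0$, and take values in $[-40,0]$. We require $\pi'\ge1$ on $[1,2]$, $\pi=0$ on $[3,\infty)$, $\Pi'\ge1$ on $[1,37]$, and $\Pi=0$ on $[38,\infty)$.

**Codes and keys.** Let $T=2^J\le R$ and $k=\lceil\log(8NT^3)\rceil$. By volume comparison, the ball of radius 12 in $\mathbb R^k$ contains $2^k$ points at mutual distance at least 6. Draw codes $u_1,\dots,u_T$ independently and uniformly from these points. Also draw $T$ independent keys $(Z_{s,i},\Phi_s,\Gamma_s)$, with $\psi=\psi_0$.

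**Registers.** A register is a pair $r=(j,s)$ with level $0\le j\le J$ and time $s\in[T]$ divisible by $2^j$. For $j\ge1$, its children are $r'=(j-1,s)$ and $r''=(j-1,s-2^{j-1})$.

The variable $z$ has ten slots per level, each a copy of $\mathbb R^k$. This uses $10(J+1)k\le D$ coordinates. Register $r$ uses slot number $(s/2^j)\bmod10$ of level $j$, which we denote by $z_r$. Define

$$\ell_j=2^{2j/3},\quad\alpha_r=\frac{t-s}{2^j},\quad\omega_r=\omega(\alpha_r),\quad\varrho_r=\Big|\frac{z_r}{\ell_j}-u_s\Big|,\quad\theta_r=1-\mu(\varrho_r+1).$$

Thus $\theta_r=1$ if $\varrho_r\le1$, and $\theta_r=0$ if $\varrho_r\ge2$. We call $\alpha_r$ the age of $r$, and set $\theta_{(0,0)}=1$. For distinct registers, write $(\tilde j,\tilde s)\to(j,s)$ if $|\tilde j-j|\le1$ and $\tilde s\ge s$.

**Objective.** Let

$$V_1=a(t-1)+\sum_sb(t-s)\theta_{(0,s)}+\sum_{r:\,j\ge1}2^j\mu(\alpha_r)(\theta_{r'}+\theta_{r''}-2\theta_r),$$

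$$\begin{aligned}V_2={}&\sum_r\ell_j\omega_r\Big[\pi(\varrho_r)+\Pi(\varrho_r)\sum_{\tilde r\to r}\omega_{\tilde r}\theta_{\tilde r}\Big]+\sum_s\chi(t-s)\Gamma_s(y)\theta_{(0,s-1)}\Pi(\varrho_{(0,s)})\\&+\sum_j\ \sum_{\text{slots }\zeta\text{ of level }j}3\ell_j\,w(|\zeta|/\ell_j-22).\end{aligned}$$

For a large absolute constant $A$, put

$$H=W(y)+AV_1+V_2-\sum_s\chi(t-s)\Phi_s(y).$$

To obtain the component $h_i$, replace $\Phi_s(y)$ in the last sum by $c_iM\psi_0(\langle Z_{s,i},y\rangle)$, with the index of $Z_{s,i}$ read modulo $N$. Here $c_i=n/(N\lfloor n/N\rfloor)\le2$ for $i\le N\lfloor n/N\rfloor$, and $c_i=0$ otherwise. Then $H=\frac1n\sum_ih_i$.

### B.2 Smoothness and Initial Gap

For a register other than the root $(J,T)$, let $\alpha^+$ be the age of its parent. It equals $\alpha_r/2$ or $(\alpha_r-1)/2$. The total coefficient of $\theta_r$ in $V_1$ is

$$b(\alpha_r)+2\mu(\alpha^+)\quad(j=0),\qquad2^{j+1}\big(\mu(\alpha^+)-\mu(\alpha_r)\big)\quad(j\ge1).\tag{6}$$

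It lies in $[-2^{j+1},0]$ and vanishes unless $\alpha_r\in[-1,7]$. The root's coefficient also lies in $[-2^{J+1},0]$, and the root is alone on its level.

Consequently, at each $t$ only $O(1)$ terms per level contribute to $V_1$ and $V_2$. Apart from the gate term, the level-$j$ terms have Hessian

$$O\big(2^{-j}+\ell_j^{-1}+2^j\ell_j^{-2}\big)=O(2^{-j/3}).$$

At most one gate term is active, and its Hessian is $O(\beta)$. Hence $W+AV_1+V_2$ has Hessian $O(\beta)$. In the same way,

$$|\partial_tV_2|\le C+C\sum_j\ell_j2^{-j}\le C.\tag{7}$$

Near each station, the remaining part of $h_i\circ P$ depends on two functionals of norm at most $C_0$. Its gradient and Hessian are $O(M)$. Thus

$$\operatorname{Lip}\big(\nabla(h_i\circ P)\big)\le C(M+\beta\Lambda^2),\qquad\|\nabla((h_i-H)\circ P)\|_*\le CM.\tag{8}$$

Finally, $H(0)\le A$. By (6) and the count of active terms, $V_1,V_2\ge-CT$. Together with (K1), this gives

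$$H(0)-\inf H\le CT.\tag{9}$$

### B.3 A Small Gradient Requires the Last Code

Say that a point *touches* $s$ if $\varrho_r<3$ for some register with time $s$. By convention, every point touches $0$.

**Lemma B.1.** If a point does not touch $T$, then $\|\nabla H\|_*\ge1$ there.

*Proof.* Suppose instead that the partial gradients in $y$, $t$ and $z$ all have norm less than 1. Call a register *alive* if its age is in $[-1,7]$, and *filled* if $\theta_r=1$.

*Step 1: the registers.* Let $r=(j,s)$ be alive, with $\varrho_r\ge1$. No other register using its slot contributes to $H$ at this value of $t$. Differentiate in that slot along the unit vector $(z_r/\ell_j-u_s)/\varrho_r$.

Every term has a nonnegative derivative. The functions $\pi$ and $\Pi$ are nondecreasing and have nonnegative coefficients. The function $\theta_r$ is nonincreasing in $\varrho_r$ and has nonpositive coefficients, by (6) and $\Pi\le0$. The term containing $w$ is active only when $|z_r|/\ell_j\ge24$. In that region, our direction has inner product at least $(24-12)/(24+12)=1/3$ with $z_r/|z_r|$.

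If $\varrho_r\in[1,2]$, the $\pi$ term alone contributes at least 1. If $|z_r|/\ell_j\ge25$, so does the $w$ term. Hence $2<\varrho_r\le37$. It follows that $\Pi'(\varrho_r)\ge1$, so the coefficient of $\ell_j\Pi(\varrho_r)$ is less than 1. We conclude:

- (i) Every alive register has $\theta_r\in\{0,1\}$.
- (ii) If $\tilde r\to r$, both are alive, and $\tilde r$ is filled, then $r$ is filled.
- (iii) If $(0,s)$ is alive and unfilled, then $\chi(t-s)\Gamma_s(y)\theta_{(0,s-1)}<1$.

*Step 2: the key.* If $|t-s|<\frac12$ for a station $s$, then $\nabla_yH$ has the form in (K2), with $\tau=\chi(t-s)$. Thus $|\Phi_s(y)|\le C_0$, and

$$\Gamma_s(y)=1\quad\text{if }|t-s|\le\tfrac14.\tag{10}$$

By (7), the $t$-derivative of $H-AV_1$ is therefore bounded by a constant independent of $A$. For $A$ large enough, this forces $|\partial_tV_1|<1$.

*Step 3: the position of $t$.* We have

$$\partial_tV_1=a'(t-1)+\sum_sb'(t-s)\theta_{(0,s)}+\sum_{r:\,j\ge1}\mu'(\alpha_r)(\theta_{r'}+\theta_{r''}-2\theta_r).\tag{11}$$

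If $\mu'(\alpha_r)\ne0$, then $r$ and its children are alive. By (i) and (ii), every term in the last sum is nonnegative, and it is zero when $r$ is filled.

Call a level-0 register *young* if its age is in $[-1,2]$. Only young registers contribute to the first sum.

Suppose no young register is filled. The last sum vanishes for $t\le5/4$. So (11) equals $-1$ for $t\le3/4$ and is at least $1$ for $t\ge5/4$. Hence $|t-s|<1/4$ with $s=1$.

Otherwise, let $(0,s-1)$ be the filled young register with the largest time. Since $T$ is not touched, $s\le T$. Let $s_j$ be the largest multiple of $2^j$ not exceeding $t-2^{j+1}$. Then $s-1\ge s_0\ge s_1\ge\cdots$.

Any register with $\mu'(\alpha_r)\ne0$ has the form $(j,s_j)$. In that case $(0,s_0),\dots,(j,s_j)$ are all registers with ages in $[2,3)$, and repeated use of (ii) shows that they are filled. So the last sum in (11) vanishes.

By (ii), the filled young registers are exactly those with time less than $s$. The rest of (11) therefore telescopes to $a'(t-s)$. Again $|t-s|<1/4$.

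In both cases, $(0,s)$ is alive and unfilled, $\theta_{(0,s-1)}=1$, and $\chi(t-s)=1$. Now (10) contradicts (iii). ∎

### B.4 Reaching the Last Code Is Expensive

**Lemma B.2.** An algorithm making $Q\le NT/(2C_0)$ queries to the $h_i$ returns a point touching $T$ with probability at most $1/2$.

*Proof.* Fix the algorithm's random seed, and regard its output as a final, unanswered query. A query *visits* $s$ if $\chi(t-s)>0$. It *opens* $s$ if also $\Gamma_s(y)>0$. We will use that a smooth function of constant sign has zero gradient wherever it vanishes.

*Stations cannot be skipped.* Call a query *$s$-revealing* if it touches some $s'\ge s$, or if it both opens $s$ and touches $s-1$. At every other query, all terms containing $u_s$ vanish together with their gradients. Let $E_s$ be the event that the first $s$-revealing query exists and touches $s$.

Condition on everything except $u_s$, and run the algorithm with all terms containing $u_s$ deleted. The queries of this run do not depend on $u_s$. They agree with the true queries up to and including the first $s$-revealing one.

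For a fixed query, at most $J+1\le T$ values of $u_s$ make it touch $s$. Hence $\Pr(E_s)\le(Q+1)T2^{-k}$, and

$$\Pr\Big(\bigcup_sE_s\Big)\le2NT^32^{-k}\le\tfrac14.$$

Suppose no $E_s$ occurs and some query touches $T$. Let $\nu_s$ be the index of the first query touching some $s'\ge s$, with $\nu_{T+1}=\infty$. Suppose $\nu_s<\nu_{s+1}$. Then query $\nu_s$ touches $s$, so an earlier query is $s$-revealing. That earlier query must open $s$ and touch $s-1$, which gives $\nu_{s-1}<\nu_s$. By downward induction from $T$, every station is opened by an answered query.

*Most stations need many visits.* Call $s$ *cheap* if it is opened within its first $\lfloor N/C_0\rfloor$ visits. Condition on everything except key $s$, and simulate the algorithm with the gate term of $s$ deleted. The simulation reads at most one $Z_{s,i}$ per visit to $s$, and none otherwise. Its queries agree with the true ones up to and including the first opening of $s$.

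By (K3), station $s$ is cheap with probability at most $1/8$. By Markov's inequality, the probability that at least $T/2$ stations are cheap is at most $1/4$.

Each query visits at most one station. Outside the two exceptional events, touching $T$ therefore takes more than $NT/(2C_0)$ queries. ∎

### B.5 Scaling

Set $f_i(x)=4\epsilon\ell\,h_i(Px/\ell)$, where $\ell=C(M+\beta\Lambda^2)\epsilon/L$. By (8), every $\nabla f_i$ is $L$-Lipschitz and $\|\nabla f_i-\nabla F\|_*\le\sigma$. By (9), the gap is at most $\Delta$ whenever

$$T\le\frac{cR}{M+\beta\Lambda^2}.\tag{12}$$

A query to $f_i$ can be simulated by one query to $h_i$. By Lemmas B.1 and B.2 and $\|P^*g\|_*\ge\|g\|_*$, an algorithm with at most $NT/(2C_0)$ queries has $\mathbb E\|\nabla F(\hat x)\|_*\ge2\epsilon$ on some realization. If the right side of (12) is at least 1, taking the largest admissible power of two proves Lemma A.2.

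Otherwise, it suffices to prove $\mathcal C(X)\ge cN$. Use a single key with $\psi=\mathrm{id}$, and put $h_i=W(y)-c_iM\langle Z_i,y\rangle$. Scale as above with $\ell=C\beta\Lambda^2\epsilon/L$. The linear terms do not affect smoothness, and (K1) bounds the gap by $4C_0\epsilon\ell\le\Delta$.

By (K2), a point with $\|\nabla F\|_*<4\epsilon$ has $\Gamma=1$. By (K3), a successful algorithm must have $Q+1>N/C_0$.

At least one query is also necessary. Indeed, for a unit functional $v$, consider the two objectives $\frac L2\langle v,x\rangle^2\pm2\epsilon\langle v,x\rangle$, each with identical components. Their gradients are everywhere $4\epsilon$ apart. Hence $Q\ge(Q+1)/2>N/(2C_0)$. ∎

## C Proof of Technical Lemmas

We keep the functions $\mu$ and $w$ from Appendix B.1.

### C.1 Proof of Lemma A.3

Write $N=m\nu$. Index the tuple by $(l,i)\in[m]\times[\nu]$, and let $\langle Z_{l,i},y\rangle=\xi_{li}y_l$. Put $\gamma_l=\nu^{-1/2}\sum_i\xi_{li}$. Condition the signs on $\max_l|\gamma_l|\le8$. By Hoeffding's inequality, this event has probability at least $(1-2e^{-32})^m\ge e^{-m/100}$.

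Let $\bar y=m^{1/q}y$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac1{20},\frac1{20}]$ and vanishes outside $(-\frac1{10},\frac1{10})$. For a large absolute constant $A'$, define

$$M=A'\sqrt\nu\,m^{1/q},\quad W=\frac{A'}{2m}\sum_l\bar y_l^2,\quad\Theta=\frac1m\sum_l\vartheta(\bar y_l-\gamma_l),\quad\Gamma=\mu(10\Theta-5).$$

Then

$$\Phi=\frac{A'}m\sum_l\gamma_lm^{1/q}\psi(y_l),\qquad|\Phi|\le\frac{8A'}m\sum_l|\bar y_l|.$$

**(K1).** Since $q\ge2$, we have $\frac1m\sum_l\bar y_l^2\le\|y\|_q^2$. This gives the derivative bounds, and those for $\Gamma$ do not depend on $A'$. Also, $W-\tau\Phi\ge-32A'$.

**(K2).** The gradient of $W-\tau\Phi$ is the functional $y'\mapsto\frac{A'}m\sum_lp_l\bar y'_l$, where $p_l=\bar y_l-\tau\gamma_l\psi'(y_l)$. Testing with $\bar y_l'=\operatorname{sign}p_l$ shows that its dual norm is at least $\frac{A'}m\sum_l|p_l|$. For $A'$ large, the hypothesis of (K2) therefore implies

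$$\frac1m\sum_l|p_l|\le\frac1{200}.$$

Since $|\bar y_l|\le8+|p_l|$, we get $|\Phi|\le72A'$.

At least $0.9m$ coordinates have $|p_l|\le1/20$. For these, $|y_l|\le|\bar y_l|<9$, so $\psi'(y_l)=1$. If $\tau=1$, they satisfy $|\bar y_l-\gamma_l|\le1/20$. Hence $\Theta\ge0.9$ and $\Gamma=1$.

**(K3).** First use the unconditioned law. In any round, at most $2m/C_0\le m/10$ coordinates have had more than half of their signs read.

For every other coordinate, the conditional law of $\gamma_l$ lies on a lattice of spacing $2/\sqrt\nu$. Its atoms have mass at most $\min\{1/2,\sqrt{2/\nu}\}$. An open interval of length $1/5$ contains at most $\lceil\sqrt\nu/10\rceil$ lattice points. Treating $\nu\le100$ and $\nu>100$ separately shows that such an interval has probability at most $1/2$.

Given the past, the coordinates are independent, and the mean of $\Theta$ at the named point is at most $0.6$. Since $\Gamma>0$ requires $\Theta>0.7$, Hoeffding's inequality bounds its probability by $e^{-m/50}$. Summing over rounds and restoring the conditioning gives

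$$\frac N{C_0}e^{-m/100}\le\frac{100}{C_0}\le\frac18.\qquad∎$$

### C.2 Proof of Lemma A.4

**The tuple.** Draw independent vectors $Z_i$, choosing each of $\pm v_l$ with probability $p_l/2$, where $p_l=(a_l^2+1/m)/2$. Put $U_b=Z_1+\dots+Z_b$, and write $U_N=\sum_l\gamma_lv_l$ in terms of signed counts.

The law of $\gamma$ is invariant under sign changes of its coordinates, and $\mathbb E|\gamma|^2=N$. The same reasoning applies to every $U_b$, so (4) gives

$$\mathbb E\|U_b\|_*^2\le\bar\kappa^2b.\tag{13}$$

Since $Np_l\ge1/2$, we have $\mathbb E\gamma_l^4\le Np_l+3(Np_l)^2\le5(Np_l)^2$. Hölder's inequality gives

$$\mathbb E|\gamma_l|\ge\sqrt{Np_l/5}\ge a_l\sqrt{N/10}.$$

The function $x\mapsto\mathbb E\|\sum_l\xi_lx_lv_l\|_*$ is convex and is nondecreasing in each $|x_l|$. Jensen's inequality and (4) now give $\mathbb E\|U_N\|_*\ge\bar\kappa\sqrt N/40$.

By the Paley–Zygmund and Markov inequalities, the event

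$$\frac{\bar\kappa\sqrt N}{80}\le\|U_N\|_*\le C\bar\kappa\sqrt N,\qquad\sum_l|\gamma_l|\le C\sqrt{dN}\tag{14}$$

has probability at least an absolute constant. Condition the tuple on (14).

Let $M=880\sqrt N/\bar\kappa$ and $g=MU_N/N$. Then $11\le\|g\|_*\le C$, and $\Phi(y)=\langle g,y\rangle$ for $\|y\|\le9$. Moreover, $\|\nabla\Phi\|_*\le G$ everywhere, for a deterministic $G=C\sqrt d/\bar\kappa\ge1$.

**The barrier and the gate.** Let $\mathcal N$ be a $1/2$-net of the unit sphere of $Y^*$ with at most $5^d$ points, and put

$$\rho(y)=\frac1{2d}\ln\sum_{v\in\mathcal N}e^{2d\langle v,y\rangle}.$$

This function is convex and 1-Lipschitz, its Hessian has norm at most $2d$, and $\|y\|/2\le\rho(y)\le\|y\|+1$. Define

$$W=8(G+1)\,w(\rho),\qquad\Gamma=\mu(\Phi-W+1).$$

Then $W$ is convex, nonnegative, and zero on the unit ball. For $\|y\|\ge8$, we have $w(\rho)\ge\|y\|/2-3\ge\|y\|/8$. Together with convexity, this gives

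$$W(y)\ge(G+1)\|y\|>|\Phi(y)|,\qquad\|\nabla W(y)\|_*\ge G+1\qquad(\|y\|\ge8).\tag{15}$$

**(K1).** By (15), $\Gamma$ is supported in $\{\|y\|<8\}$, where $\Phi$ is linear. The required derivatives are therefore $O(G^2+Gd)=O(d^{3/2}/\bar\kappa)$. Also, $W-\tau\Phi\ge-8\|g\|_*$.

**(K2).** By (15), the hypothesis forces $\|y\|<8$, so $|\Phi(y)|\le C$.

If $\tau=1$, the gradient in (K2) is $\nabla(W-\Phi)(y)$ multiplied by a scalar that is at least 1. Thus $\|\nabla(W-\Phi)(y)\|_*<1$. Let $y^*$ be a unit vector with $\langle g,y^*\rangle=\|g\|_*$. Since $\Phi-W$ is concave on the ball of radius 9,

$$11\le(\Phi-W)(y^*)\le(\Phi-W)(y)+9.$$

Hence $\Gamma(y)=1$.

**(K3).** On (14), $\Gamma(y)>0$ implies $\|y\|<8$ and $\langle U_N,y\rangle>N/M$. We first bound the probability of naming such a point under the unconditioned law.

Newly read vectors are independent copies of $Z_1$, whatever indices the procedure chooses. By Doob's inequality and (13), the probability that their running sum ever has norm above $N/(16M)$ is at most

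$$\frac{256M^2}{N^2}\cdot\frac{\bar\kappa^2N}{C_0}\le\frac C{C_0}.$$

If this does not happen, the unread vectors must contribute more than $N/(2M)$ to $\langle U_N,y\rangle$. Given the past, their contributions are independent, symmetric and bounded by 8. By Hoeffding's inequality, this has probability at most

$$\exp\Big(-\frac N{512M^2}\Big)=e^{-c\bar\kappa^2}\le\frac1N$$

in each round. Summing over rounds and dividing by the probability of (14) gives a bound of $C/C_0$, where $C$ does not depend on $C_0$. This is at most $1/8$ for $C_0$ large. ∎
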